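# How Many Commodities Must Be Rerouted Together in Nonsmooth Convex Multicommodity Flow Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouorou and Mahey showed that a multicommodity flow with differentiable convex arc costs is optimal when no single commodity can improve it, and that this criterion fails when the costs have kinks. We ask how many commodities must be rerouted together to restore it. If κ arcs are at a kink, κ+1 commodities suffice. Our main result is that this bound is attained on *every* 2-connected bidirected network with m nodes, for every even κ ≤ m/30 − 2. The costs used are increasing and piecewise linear, and the stalled flow can be arbitrarily more expensive than the optimum. Hence, on bidirected networks that are planar or of bounded degree, the number of commodities needed is proportional to the size of the largest block. On complete networks it is of order m².

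**Key words:** Network programming, multicommodity flows, cycle cancelling, nonsmooth optimization, Helly number.

## 1 Introduction

Many algorithms for routing problems change the routes of one commodity at a time. The cycle cancelling method of Ouorou and Mahey [12], which extends the single commodity methods of [5, 8], is of this kind. It rests on an optimality criterion: for differentiable convex costs, a flow is optimal if and only if no commodity has a feasible cycle of negative cost. Kinks are common in practice, however, as in the piecewise linear link costs of [4]. For one commodity they do no harm [8]. For two, the Discussion in Section 3 of [12] exhibits a nonoptimal flow that neither commodity can improve alone.

In that example the two commodities can improve the flow together. It is then natural to ask whether pairs, or groups of some other small size, always suffice, at least on networks with a simple topology. We call the least sufficient size the *Helly number* of the network.

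To our knowledge this number has not been studied. Mahey and de Souza [11] extended the one-commodity criterion to local minima of certain piecewise convex costs, but their extension does not cover convex kinks. For integer flows on a fixed digraph, Graver bases give improving steps that involve a bounded number of commodities [6]. Exponential lower bounds on that number are known for particular graphs, in a model with integrality and arbitrary supplies [2]. Our question concerns real flows with one origin and one destination per commodity. It is also related to the study of families of paths that cannot be shortest simultaneously [1, 3]. The exchange of routes through two hubs used below resembles the polyhedral obstructions of Bodwin [3]. Our task is to find a large minimal obstruction inside an arbitrary prescribed network.

The upper bound is a routine application of Carathéodory's theorem. Our contribution is the lower bound, which holds for all bidirected networks, that is, networks in which every link carries one arc in each direction, like the actual network tested in [12]. If such a network has a block with m nodes, then at least m/30 − 3 commodities may have to move together. This is true even for rings, series-parallel networks and planar networks.

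Section 2 formulates the problem and Section 3 gives the optimality criterion. Section 4 introduces the configurations on which small groups stall, and Section 5 finds them in every bidirected network. Section 6 treats dense networks and draws a consequence for differentiable costs.

## 2 The Nonsmooth Multicommodity Flow Problem

Let G be a directed network with m nodes and n arcs. Each commodity k = 1, …, K has an origin, a destination and a demand. A *flow* x = (x₁, …, x_K) consists of nonnegative vectors x_k ∈ ℝⁿ routing these demands. Its total flow is ξ = Σ_k x_k and its cost is

$$f(x)=\sum_{j=1}^n f_j(\xi_j).$$

Each f_j is convex and finite on [0, ∞), with a finite right derivative at 0. We write f_j⁻ and f_j⁺ for the one-sided derivatives. Arc j is *kinked* at x if ξ_j > 0 and f_j⁻(ξ_j) < f_j⁺(ξ_j).

As in [12], a cycle γ may have forward and backward arcs, and Γ(γ) denotes its signed incidence vector. It is *k-feasible* if x_k is positive on its backward arcs. Directed paths are identified with their incidence vectors.

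A flow is *q-optimal* if its cost cannot be decreased by changing at most q of the vectors x_k. The *Helly number* h(G) is the least q ≥ 1 such that every q-optimal flow is optimal, whatever the commodities and the costs. We define h(G, κ) in the same way, considering only flows with at most κ kinked arcs.

The name comes from the dual picture. Each commodity defines a convex set, consisting of the subgradients of the cost at ξ for which its flow is a cheapest one. A group cannot improve x exactly when its sets have a common point.

A *block* of G is a maximal connected subgraph without a cut node, directions being ignored. We let ν(G) be the largest value of (number of arcs) − (number of nodes) + 1 over the blocks, and assume that G has a cycle. A *bidirected* network is obtained from a simple undirected graph by replacing each edge with two opposite arcs. Terms such as planar, 2-connected and minor then refer to that graph.

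## 3 Optimality Criterion

**Theorem 1** *Let x be a nonoptimal flow with κ kinked arcs. Its cost can be decreased by pushing flow simultaneously around at most min(ν(G), κ+1) cycles, each feasible for some commodity. Consequently,*

$$h(G)\le \nu(G),\qquad h(G,\kappa)\le \kappa+1 .$$

**Proof.** The derivative of the cost in a feasible direction d of total flows is

$$f'(\xi;d)=\sum_{d_j>0}f_j^+(\xi_j)d_j+\sum_{d_j<0}f_j^-(\xi_j)d_j .$$

Let x\* be a cheaper flow and put d = ξ\* − ξ. By convexity, f′(ξ; d) < 0. A conformal decomposition writes each x_k\* − x_k as a positive combination of k-feasible cycles. Hence d is a positive combination of feasible cycles.

Every cycle lies in one block, and f′(ξ; ·) is additive over blocks. We may therefore keep only the cycles of one block and still have a negative derivative. They span a space of dimension at most ν(G). By Carathéodory's theorem for cones, ν(G) of them suffice to represent the same vector.

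Next, f′(ξ; d) depends on d only through κ+1 linear forms. These are the entries of d on the kinked arcs, and the sum of f_j⁺(ξ_j)d_j over the other arcs. Applying Carathéodory's theorem to the images of the cycles in ℝ^{κ+1}, we obtain the same derivative with κ+1 cycles.

In both cases, a sufficiently small step is feasible and decreases the cost. □

For κ = 0 this is the criterion of [12].

### Example with two kinks

Consider nodes u₁, u₂ with arcs to s and t, and nodes w₁, w₂ with arcs from s and t. The arcs entering t cost 1 per unit. The arcs (u₂, s) and (s, w₁) are free up to one unit and cost 1 per unit beyond. All other arcs are free. Three unit commodities use the paths

$$u_1\,t\,w_1,\qquad u_2\,s\,w_1,\qquad u_2\,t\,w_2 ,$$

at a cost of 2. If each commodity switches to the other hub, the cost becomes 1.

Now give the two kinked arcs the prices (1,0), (1,1) or (0,1), all of which are subgradients. Under the kth choice, every commodity except the kth uses a shortest path. So no two commodities can improve the flow.

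### Discussion

On general digraphs, size alone does not force h(G) to be large. Suppose G consists of any number of internally disjoint directed paths from s to t. In a nonoptimal flow, some path carrying s–t traffic has a left marginal cost greater than the right marginal cost of another path. Any one s–t commodity on the first path can then improve the flow, so h(G) = 1. We shall see that nothing of the kind happens in bidirected networks.

## 4 Relays

We first isolate the mechanism of the example. A *relay of order q* in a digraph consists of the following objects:

- directed paths P₁, …, P_q and Q₁, …, Q_q, where P_l and Q_l have the same ends;
- a positive vector z⁰ and nonnegative vectors z¹, …, z^q of arc lengths.

Put d = Σ_l (Q_l − P_l). Call arc j *variable* if z¹_j, …, z^q_j are not all equal. We require four properties.

- **(R1)** For z⁰, each P_l is the unique shortest path between its ends.
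- **(R2)** For k ≥ 1 and l ≠ k, the path P_l is a shortest path for z^k.
- **(R3)** At most q−1 arcs are variable, and d vanishes on them.
- **(R4)** The common value of z¹_j, …, z^q_j is zero whenever d_j > 0, and is positive for some j with d_j < 0.

**Proposition 1** *Suppose G has a relay of order q, and let ρ > 1. There are q commodities with unit demands, strictly increasing convex piecewise linear costs with f_j(0) = 0, and a flow x with one path per commodity, such that:*

1. *at most q−1 arcs are kinked at x;*
2. *every other flow that agrees with x on at least one commodity is strictly more expensive;*
3. *some flow costs less than f(x)/ρ.*

**Proof.** Let x_l = P_l. Let a_j and b_j be the minimum and maximum of z^k_j over k ≥ 1. For 0 < δ < 1, put θ_j = −d_j if d_j < 0, and θ_j = min(δ, ξ_j) otherwise. Define

$$f_j(u)=\delta z^0_j\,u+a_j\,(u-\xi_j+\theta_j)^+ +(b_j-a_j)(u-\xi_j)^+ .$$

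Since θ_j ≤ ξ_j, we have f_j(0) = 0. The right derivative at ξ_j is δz⁰_j + b_j. If ξ_j > 0, the left derivative is δz⁰_j + a_j. Thus only variable arcs can be kinked, which proves the first statement.

Let x̃ ≠ x be a flow with x̃_k = x_k. The vector y = z^k + δz⁰ is a subgradient of the cost at ξ, so

$$f(\tilde x)-f(x)\ \ge\ \sum_{l\ne k} y\cdot(\tilde x_l-P_l).$$

The vector y is positive. By (R1) and (R2), each P_l with l ≠ k is the unique shortest path for y. Decomposing x̃_l into paths and cycles shows that each term is nonnegative, and positive if x̃_l ≠ P_l. This proves the second statement.

Finally,

$$f(x)\ \ge\ \sum_{d_j<0}a_j|d_j| ,$$

and by (R4) this bound is positive and independent of δ. The flow that uses the paths Q_l has total flow ξ + d. In f_j(ξ_j + d_j), the last two terms vanish if d_j < 0. They also vanish if d_j > 0, by (R4). If d_j = 0, their sum is at most a_jδ. This flow therefore costs O(δ), and a small δ gives the third statement. □

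**Proposition 2** *Let G be bidirected, and let D be a subdigraph of a bidirected minor of G. If D has a relay of order q, then so does G.*

**Proof.** The nodes of D correspond to disjoint connected sets in G. In each set choose a root and a spanning tree. For each arc of D choose an arc of G joining the corresponding sets in the same direction, and give it the same lengths.

Give both directions of each tree edge length η in z⁰ and length 0 in the other vectors. Give all remaining arcs of G a large common length M in every vector. Lift P_l and Q_l to paths between roots, using the tree paths inside the sets.

For M large, no shortest path between the relevant roots uses one of the remaining arcs. A path that avoids them projects to a walk in D of the same z^k-length for k ≥ 1. This gives (R2).

In D, every other walk between the ends of P_l is longer than P_l for z⁰, by some fixed positive amount. For small η, a z⁰-shortest path in G must therefore project to P_l. Such a path is the lift of P_l, which gives (R1).

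No new variable arc is created. The only new entries of d occur on tree arcs, where z¹, …, z^q vanish. Hence (R3) and (R4) persist. □

We now describe the minors in which we shall find relays. A *side* is a graph whose nodes are linearly ordered so that each node other than the first and the last has an earlier neighbour and a later neighbour. The first and last nodes are its *terminals*, and the others are *inner* nodes. We use the *st*-numbering theorem [10]: if adding the edge st to a graph makes it 2-connected, then the graph has such an order from s to t.

A *segment* of a side is a nonempty interval of inner nodes in which consecutive nodes are adjacent.

Consider two sides with disjoint sets of inner nodes, U ordered from s to t and W ordered from t to s. Suppose the inner nodes of U are partitioned, in order, into segments S₁, S₃, …, S_{2p−1}, and those of W into S₂, S₄, …, S_{2p}. Define integer *heights* as follows:

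- the first node of S₁ has height 0;
- the height increases by one at each step inside a segment;
- the first node of S_{l+1} has the height of the last node of S_l.

Heights are nondecreasing along each side. We call this configuration a *p-pair* if adjacent inner nodes of the same side always have different heights.

**Proposition 3** *A bidirected network with a p-pair as a minor has a relay of order 2p−1.*

**Proof.** For each inner node choose an earlier neighbour and a later neighbour, called its *lower* and *upper parents*. Take the neighbour in its own segment whenever there is one.

Let D have arcs from each inner node of U to its two parents, and arcs to each inner node of W from its two parents. By Proposition 2 it suffices to find a relay in D.

Take inner nodes u of U and w of W. Every path in D from u to w passes through exactly one of s and t. Two of these paths are distinguished:

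- the *s-route* follows lower parents from u to s, and then the sequence of upper parents of w in reverse;
- the *t-route* follows upper parents from u to t, and then the sequence of lower parents of w in reverse.

Put q = 2p−1. For 1 ≤ l ≤ q, consider the last node of S_l and the first node of S_{l+1}. The one in U is the origin of commodity l and the one in W is its destination. If l is odd, let P_l be the t-route and Q_l the s-route. If l is even, exchange these roles.

*Property (R1).* For v ∈ S_l put

$$\varphi(v)=\text{height}(v)-\frac{l}{2p+1}.$$

On each side, give the first terminal the value −L and the last the value L, with L large. These values are used for that side only. By the definition of a p-pair, φ is strictly smaller at the lower parent of a node, and strictly larger at its upper parent, than at the node itself.

Let z⁰ be the absolute difference of φ across an arc. The s-route from u to w has length 2L + φ(u) − φ(w). The t-route has length 2L − φ(u) + φ(w). Every other path is nonmonotone in one of the sides, and so is strictly longer than the route through the same terminal.

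The two ends of commodity l have equal heights, so the end in S_l has the larger value of φ. This end is the origin when l is odd and the destination when l is even. In both cases P_l is the shorter route.

*Property (R2).* For 1 ≤ k ≤ q, call the nodes of S₁, …, S_k *early* and the other inner nodes *late*. Let z^k equal 1 on the following arcs and 0 elsewhere:

- all arcs entering t;
- arcs of U from a late node to an early node or to s;
- arcs of W from a late node or from s to an early node.

Every path through t has length at least 1, and the t-route has length exactly 1. The distance from u to s is 1 if u is late and 0 otherwise. The distance from s to w is 1 if w is early and 0 otherwise. The s-route attains both distances.

If l ≠ k, the ends of commodity l are both early or both late. Both routes then have length 1, and both are shortest.

*Properties (R3) and (R4).* The segment S₁ is always early and S_{2p} is always late. An arc can therefore be variable only in two cases:

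- it goes from the first node of one of S₃, …, S_{2p−1} to its lower parent;
- it goes to the last node of one of S₂, …, S_{2p−2} from its upper parent.

There are 2p − 2 = q − 1 such arcs.

To compute d, split every route at s or t, and assign each half to the segment containing its inner end. For 1 < l < 2p, the segment S_l contains an end of commodity l−1 and an end of commodity l. One of these commodities switches from s to t and the other from t to s. By the choice of parents, their contributions cancel outside S_l. They leave +1 on both arcs of each edge inside S_l, and all the z^k vanish on these arcs.

The segment S₁ contributes +1 along its half-route to s, and −1 along its half-route to t. The first half-route uses only S₁ and s, so all the z^k vanish on it. The second has no variable arc, and its last arc has length 1 for every k. No other contribution remains on that last arc, so d = −1 there.

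The segment S_{2p} contributes +1 along its half-route from s and −1 along its half-route from t. The first uses only s and S_{2p}, and the second is ascending. All the z^k vanish on both.

This proves (R3) and (R4). □

## 5 The Lower Bound

It remains to show that every large 2-connected graph contains a large p-pair. We begin by dividing the graph into two large sides. The separating cycle used in the proof is a known device [7], and we include the short argument for its existence.

**Proposition 4** *Let H be a 2-connected graph with m ≥ 60p nodes and no cycle of length greater than 4p+1. Then H has a minor formed by two sides that share only their terminals, each with at least 5p inner nodes.*

**Proof.** Choose a cycle C that minimizes the size of the largest component of H − C. The neighbours on C of a component are its *attachments*. There are at least two, since H is 2-connected.

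Suppose a component B has more than m/2 nodes. Take two attachments that are consecutive along C, and replace the part of C between them by a path through B. The new cycle contains all attachments of B and at least one node of B. Every component it leaves is thus either a proper subset of B or disjoint from B. In both cases it is smaller than B, a contradiction. So every component has at most m/2 nodes.

We have two ways of forming sides. Both use the following consequence of 2-connectivity: after the deletion of any one node, every remaining node outside C can still reach C.

**(a)** Partition C into two paths and contract them to s and t. Take any nonempty collection of components, each attached to both paths. With s, t and the edge st, it forms a 2-connected graph. Indeed, after deleting s every component remains attached to t, and symmetrically for t. The deletion of any other node is covered by the preceding observation.

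**(b)** Take a subpath of C and some components whose attachments all lie on it. Adding an edge between the ends of the subpath gives a 2-connected graph, by the same observation.

In both cases the *st*-numbering theorem gives a side.

Suppose first that two components have at least 5p nodes each. Choose two attachments of each, and take a shortest subpath of C meeting both pairs. It contains exactly one node of each pair. Applying (a) to this subpath and its complement, we obtain one side from each component.

Otherwise, discard a largest component. Each remaining component has fewer than 5p nodes, and their total size is at least

$$m/2-(4p+1)\ \ge\ 25p .$$

Write C = v₁ … v_c. For a remaining component B, let i(B) < j(B) be the least and greatest indices of its attachments. Let g be the least index such that the components with j(B) ≤ g have total size at least 5p.

If the components with i(B) ≥ g also have total size at least 5p, then 1 < g < c. Apply (b) to the subpaths v₁ … v_g and v_g … v_c with these two disjoint collections. Contracting the edge v_c v₁ gives the required minor.

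If they do not, then the components with i(B) ≥ g have total size less than 5p. So do those with j(B) < g, by the choice of g. The components with i(B) < g ≤ j(B) therefore have total size greater than 15p. Since each has fewer than 5p nodes, they can be divided into two collections of total size at least 5p each. Apply (a) to the paths v₁ … v_{g−1} and v_g … v_c. □

We can now prove the main result.

**Theorem 2** *Let q be odd, and let G be a bidirected network having a block with at least 30(q+1) nodes. Then G has a relay of order q. Hence all the conclusions of Proposition 1 hold on G, for every ρ > 1.*

**Proof.** Write q = 2p−1, so that the block has at least 60p nodes. By Proposition 3 it suffices to find a p-pair as a minor of this block.

Suppose the block has a cycle of length at least 4p+2. Contract the cycle to that length, and take two opposite nodes as s and t. Each side is a path with 2p inner nodes, which we divide into p segments of two nodes. Adjacent nodes in one segment have different heights. So do adjacent nodes in successive segments of a side, because the intervening segment of the other side raises the height by one. This is a p-pair.

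Suppose now that there is no such cycle, and take the two sides given by Proposition 4. Consider one of them, with N ≥ 5p inner nodes. Put an inner node in *layer* i if the longest ascending path of inner nodes ending there has i nodes. Adjacent inner nodes lie in different layers, and each node in layer i+1 has a neighbour in layer i.

Let Λ be the number of layers. A longest ascending path, together with a path through the other side, gives a cycle with at least Λ+3 nodes. Taking minors does not increase the length of a longest cycle, so Λ ≤ 4p−2.

Any order that lists the layers successively is again the order of a side. We choose one by working downwards from the last layer, which is ordered arbitrarily. Once layer i+1 has been ordered, choose a neighbour in layer i of its first node, and place that neighbour last in layer i.

Join the last node of each layer to the first node of the next. These Λ−1 joins divide the inner nodes into

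$$N-\Lambda+1\ \ge\ p$$

segments, some of which may be single nodes. Keep the first p segments and contract the others into the last terminal. This is possible because every inner node has an ascending path to that terminal.

Do the same on the other side. Two adjacent inner nodes of a side lie in different layers, so one of the joins occurs between them in the order. Their heights therefore differ, and we have a p-pair. □

**Corollary 1** *Let G be a bidirected network whose largest block has μ nodes.*

1. *For every even κ with 0 ≤ κ ≤ μ/30 − 2, we have h(G, κ) = κ+1.*
2. *We have μ/30 − 3 ≤ h(G) ≤ ν(G).*
3. *If G is planar, then μ/30 − 3 ≤ h(G) ≤ 5μ. If every node has at most Δ neighbours, then μ/30 − 3 ≤ h(G) ≤ Δμ.*

**Proof.** The flow given by Theorem 2 is (q−1)-optimal, is not optimal, and has at most q−1 kinked arcs. Taking q = κ+1 and using Theorem 1 gives the first statement.

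For the second, take the largest odd q ≤ μ/30 − 1. If there is no such positive q, the lower bound is trivial.

For the third, a bidirected block with μ′ nodes has at most 6μ′−6 arcs in the planar case, and at most Δμ′ arcs in the bounded degree case. □

**Remark 1** In particular, the Helly number is bounded on a class of bidirected networks if and only if the sizes of their blocks are bounded. Moreover, groups that are too small give no approximation guarantee. In Theorem 2, even the freedom to reroute all commodities but one leaves the cost more than ρ times the optimum.

## 6 Dense Networks and Differentiable Costs

### 6.1 Dense networks

On dense networks the Helly number can be much larger than the number of nodes.

**Theorem 3** *The complete bidirected network on m ≥ 6 nodes has a relay of order ⌊(m+2)/4⌋² − 1. Its Helly number therefore lies between this number and (m−1)².*

**Proof.** Put p = ⌊(m+2)/4⌋. Choose distinct nodes a₁, …, a_p, b₁, …, b_p, u₁, …, u_{p−1} and w₁, …, w_{p−1}. Let D contain all arcs (a_i, b_j), together with the *auxiliary* arcs

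$$(u_i,a_i),\quad (u_i,a_{i+1}),\quad (b_j,w_j),\quad (b_{j+1},w_j).$$

List the arcs (a_i, b_j) as e₁, …, e_N, with N = p², row by row and reversing direction in successive rows.

Consecutive arcs in this list are either (a_i, b_j) and (a_i, b_{j+1}) in some order, or (a_i, b_j) and (a_{i+1}, b_j). In the first case, take the commodity from a_i to w_j. In the second, take the commodity from u_i to b_j. Commodity l then has exactly two paths in D, each with one auxiliary arc. Let P_l be the path through e_{l+1} and Q_l the path through e_l.

Set z⁰(e_l) = N+1−l, and z⁰ = 1 on auxiliary arcs. For 1 ≤ k < N, let z^k equal 1 on the arcs e_l with l > k, and 0 elsewhere. Properties (R1) and (R2) follow at once.

Apart from auxiliary arcs, d equals +1 on e₁, −1 on e_N and 0 elsewhere. The variable arcs are e₂, …, e_{N−1}, and every z^k is 0 on e₁ and 1 on e_N. This gives (R3) and (R4). We conclude by Propositions 1 and 2 and Theorem 1. □

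A graph of average degree Δ ≥ 2 has a complete minor on at least cΔ/√(log Δ) nodes, for an absolute constant c > 0 [9, 13]. By Proposition 2, every bidirected network of average degree Δ ≥ 2 therefore satisfies h(G) = Ω(Δ²/log Δ).

### 6.2 Differentiable costs

With differentiable costs, one commodity at a time is enough to detect nonoptimality. The size of the group still decides whether progress can be guaranteed independently of the costs.

**Theorem 4** *Let G be a 2-connected bidirected network with m nodes and n arcs.*

1. *For any convex costs and any flows x, x\* of K commodities with f(x\*) < f(x), rerouting some n−m+1 or fewer commodities decreases f(x) by at least (f(x) − f(x\*))/K.*
2. *Let q be odd with 30(q+1) ≤ m, and let N ≥ 1. There are q commodities, infinitely differentiable, strictly convex and increasing costs, and a flow x, with the following properties. The optimal cost is below f(x)/100. Yet any N successive moves from x, each rerouting fewer than q commodities without increasing the cost, leave the cost above 0.99 f(x).*

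**Proof.** For the first statement, put d_k = x_k\* − x_k and d = Σ_k d_k, which is nonzero. Consider the pointed cone

$$\Big\{(\tau,\theta)\in\mathbb R_+^K\times\mathbb R_+:\ \sum_k\tau_kd_k=\theta d\Big\}.$$

Its dimension is at most K, and it contains the vector of ones. That vector is a sum of at most K vectors on extreme rays. One of them has 1/K ≤ θ ≤ 1 and all τ_k ≤ 1.

The vectors d_k and d lie in the cycle space, which has dimension n−m+1. An extreme vector therefore has at most n−m+2 nonzero entries, and in the chosen vector one of these is θ. The flow with components x_k + τ_k d_k is feasible and has total flow ξ + θd. Convexity gives the required decrease.

For the second statement, take the costs f and the flow x of Theorem 2 with ρ = 200. In the formula for f_j, replace each positive part v⁺ by ε log(1 + e^{v/ε}), and add εu². The resulting costs f^ε have the required regularity. They satisfy f^ε ≥ f and converge to f uniformly on bounded sets. The assertion about the optimal cost thus holds for small ε.

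Suppose the assertion about N moves fails for a sequence ε → 0. The flows visited are bounded, because their f-cost is at most f^ε(x) and every f_j grows at least linearly. Pass to a subsequence along which these flows converge and the group used in each move is fixed.

In the limit we obtain N moves from x, each of which leaves some commodity unchanged and does not increase f. By the second statement of Proposition 1, none of them leaves x. The final cost therefore tends to f(x), a contradiction. □

The second statement applies to the cycle cancelling method of [12]. It applies equally to any descent method that optimizes exactly over groups of fewer than q commodities, however the groups are chosen.

## 7 Conclusion

The two-commodity example of Ouorou and Mahey is the first case of a phenomenon present in every large 2-connected bidirected network. Each kink can require one more commodity to move, and this continues up to a number of kinks proportional to the number of nodes. We have thereby determined the Helly number, within a constant factor, for bidirected networks that are planar, of bounded degree or complete.

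We have not determined its order for networks of intermediate density. In particular, we do not know whether h(G) ≥ cν(G) holds for all bidirected networks with an absolute constant c > 0. A structural description of h(G) for general digraphs also remains open.
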